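# ON THE LARGEST FUNCTIONAL CANONICAL CORRELATION OF LOG-CONCAVE ELLIPTIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We ask how much correlation nonlinear transformations, such as those sought by ACE, can extract from two blocks of variables with a joint log-concave elliptic density. If the blocks have different dimensions, the maximal correlation is largest for the uniform distribution on an ellipsoid of the same shape. For one response and $p\ge2$ predictors this gives a sharp bound at every value of the multiple correlation $R$. In particular, no transformation improves on linear regression once $R^2\ge p/(4(p+3))$. For a single predictor the uniform distribution narrowly fails to be extremal, but the maximal correlation never exceeds the larger of $R$ and $1/3$. The results concern populations, and rest on a radial inequality which reduces the comparison to one of quadratic forms.

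*AMS subject classifications.* Primary 62H20; secondary 60E15, 62J99.

*Key words and phrases.* ACE, maximal correlation, elliptic distributions, log-concavity, spherical harmonics, Hardy inequality.

## 1. Introduction.

Let $X$ and $Y$ be random vectors of dimensions $p$ and $q$, let $\rho$ be their first canonical correlation, and let

$$\lambda=\sup_{\phi,\theta}\ \operatorname{corr}(\phi(X),\theta(Y))$$

be their maximal correlation. For $q=1$, the number $\rho$ is the multiple correlation $R$, and $\lambda$ bounds what can be reached by the ACE method of Breiman and Friedman (1985). Under joint normality $\lambda=\rho$ [Gebelein (1941), Lancaster (1957)].

Elliptic distributions have linear regressions just as the normal does, yet they can behave quite differently. Buja and Kass (1985) and Buja (1990, Sections 8 and 11) showed that on the uniform distribution on a disk, ACE finds parabolas with correlation $1/3$. When the disk is stretched to an ellipse, the parabolas stay ahead of straight lines until $\rho=1/4$. Buja (1990) drew from such calculations the practical warning that null situations can produce maximal correlations of up to about $0.3$, and stressed that the evidence consisted of examples.

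Are these numbers accidents of the example, or are they bounds? They cannot be bounds for all unimodal elliptic distributions. In an equal mixture of $N(0,I)$ and $N(0,\sigma^2I)$, the indicators of $|X|>\sqrt\sigma$ and $|Y|>\sqrt\sigma$ have correlation tending to 1 as $\sigma\to\infty$. Log-concavity excludes such mixtures and retains both the normal and the uniform distribution. Most log-concave elliptic distributions have no polynomial eigentransforms, however, so the usual method of calculation is unavailable.

Assume that $(X,Y)$ has a log-concave elliptic density on $\mathbb R^{p+q}$. Let $\lambda^\circ$ be the maximal correlation for the uniform distribution on an ellipsoid of the same shape. We prove the following.

1. *If $p\ne q$, then $\lambda\le\lambda^\circ$*, whatever the covariance matrix. If $p=q$, then $\lambda\le\max\{\lambda^\circ,\frac12\sqrt{p/(p+2)}\}$ (Theorem 5.1).

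2. If $X$ and $Y$ are uncorrelated, then $\lambda^2\le pq/((p+2)(q+2))$. This is sharp for all $p$ and $q$ (Corollary 5.2).

3. For one response and $p\ge2$ predictors,
$$\lambda^2\le\rho^2+(1-\rho^2)\,\frac{\big(p-4(p+3)\rho^2\big)_+}{3(p+2)},$$
and this is sharp for every $\rho$. Above the threshold $\rho^2=p/(4(p+3))$, only linear transformations are optimal (Theorem 6.3). Thus $R^2\ge1/4$ implies $\lambda=R$ for any number of predictors, and no smaller constant does.

4. For $p=q=1$ we have $\lambda\le\max(\rho,1/3)$, and $\lambda=\rho$ for $\rho\ge1/\sqrt{12}$. Here the inequality $\lambda\le\lambda^\circ$ can fail. The threshold which is valid for the whole class is not $1/4$, but lies between $0.254$ and $0.289$ (Section 7).

Section 8 extends parts of this to moderately heavy tails.

Earlier work has mostly computed spectra for particular families. The Pearson Type II distributions were diagonalized by McFadden (1966), and their special position was explained by McGraw and Wagner (1968), Davison and Grünbaum (1981) and Buja (1990). Dembo, Kagan and Shepp (2001), who also consider spherical vectors, and Papadatos (2014) show that linear regression in both directions does not force $\lambda=\rho$. We know of no earlier sharp bound on $\lambda$, or criterion for $\lambda=\rho$, which covers the log-concave elliptic class.

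The separation of radial from angular variation is familiar from Poincaré inequalities for spherical measures [Bobkov (2003), Bonnefont, Joulin and Ma (2016), Cordero-Erausquin and Rotem (2023)]. For our problem the two parts cannot be estimated separately. A random radius makes $|X|$ and $|Y|$ positively dependent, confinement to a ball makes them negatively dependent, and under normality the two effects cancel exactly. The main step is an identity which ties the radial part of any transformation to its second harmonic, together with an inequality which exploits the tie.

Two things are left open. For $p=q$ and correlated blocks, the exact supremum of $\lambda$ is not determined in a narrow range of covariance matrices. When both blocks are multivariate and correlated, we do not evaluate $\lambda^\circ$ in closed form.

## 2. Elliptic distributions as mixtures of balls.

We first put the problem in spherical form and expand the transformations in harmonics.

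Let $Z$ have density $g(|z|)$ on $\mathbb R^n$, $n\ge2$, where $g$ is nonincreasing and right-continuous. Monotonicity is automatic for a log-concave density. Let $X=Z_{\mathcal X}$ and $Y=Z_{\mathcal Y}$ be the orthogonal projections of $Z$ onto subspaces of dimensions $p\ge q\ge1$ with $\mathcal X\cap\mathcal Y=\{0\}$. The canonical correlations $\rho=\rho_1\ge\dots\ge\rho_q$ are the cosines of the principal angles between the subspaces, and $\rho<1$.

Up to invertible affine maps of each block and an interchange of the blocks, the situation of Section 1 is the case $n=p+q$. Allowing $n>p+q$ covers subvectors of a larger elliptic vector. In all cases $\lambda^\circ$ refers to the uniform distribution on the unit ball of $\mathbb R^n$, with the same subspaces. Put

$$m=n+2,\qquad N=\tfrac12m(m+2).$$

Regard $\mathbb R^n$ as a subspace of $\mathbb R^m$, and let $U$ be uniform on the unit sphere of $\mathbb R^m$. Its projection onto $\mathbb R^n$ is uniform on the unit ball. Since $g(r)=\int_{t>r}(-dg(t))$, we may take

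$$X=TU_{\mathcal X},\qquad Y=TU_{\mathcal Y}.$$

Here $T>0$ is independent of $U$ and has distribution $\omega_nt^n(-dg(t))$, with $\omega_n$ the volume of the unit ball.

Let $\mathcal H_k(\mathcal X)$ be the space of spherical harmonics of degree $k$ on this sphere which depend on $u$ only through $u_{\mathcal X}$. For a square-integrable transformation $\phi$ we have an orthogonal expansion

$$\phi(tu_{\mathcal X})=\sum_{k\ge0}\Phi_k(t,u),\qquad \Phi_k(t,\cdot)\in\mathcal H_k(\mathcal X).$$

The terms lie in these spaces because projection onto the harmonics of degree $k$ commutes with the orthogonal maps fixing $\mathcal X$ pointwise. Write $\Theta_k$ for the corresponding terms of $\theta$. If $\lambda_k^\circ$ is the largest correlation between $\mathcal H_k(\mathcal X)$ and $\mathcal H_k(\mathcal Y)$, then

$$\lambda^\circ=\sup_{k\ge1}\lambda_k^\circ,\qquad\lambda_1^\circ=\rho.$$

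For the ball, $\Phi_0$ is a constant. For a mixture it is a function of $T$, and this is the whole difficulty.

The space $\mathcal H_2(\mathcal X)$ consists of the functions $u'Au-m^{-1}\operatorname{tr}A$, where $A$ is a symmetric matrix on $\mathcal X$, extended by zero. With the notation

$$\langle A,B\rangle_\gamma=\operatorname{tr}AB+\gamma\operatorname{tr}A\operatorname{tr}B,$$

the fourth moments of $U$ give

$$\operatorname{Cov}(U'AU,U'BU)=N^{-1}\langle A,B\rangle_{-1/m}.\tag{2.1}$$

One may think of $\gamma$ as a kurtosis parameter, equal to $-1/m$ for the ball and to 0 for the normal distribution. For a function $w$ on $[0,\infty)$, define

$$\bar w(t)=m\int_0^1a^{m-1}w(ta)\,da.$$

**LEMMA 2.1.** *Let $\phi$ be bounded and continuous, and write $\Phi_0=w(t)$ and $\Phi_2=u'A(t)u-m^{-1}\operatorname{tr}A(t)$. Then*

$$\operatorname{tr}A(t)=N\,(w(t)-\bar w(t)).$$

PROOF. The function $h(u)=(m|u_{\mathcal X}|^2-p)/(m-p)$ belongs to $\mathcal H_2(\mathcal X)$. By (2.1),

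$$E[\phi(tU_{\mathcal X})h(U)]=N^{-1}\operatorname{tr}A(t).$$

The density of $U_{\mathcal X}$ is proportional to $(1-|x|^2)^{(m-p-2)/2}$. Multiplying it by $1-h=m(1-|x|^2)/(m-p)$, which has mean 1, gives the density of the projection onto $\mathcal X$ of a uniform point in the unit ball of $\mathbb R^m$. In polar coordinates on that ball,

$$E[\phi(tU_{\mathcal X})(1-h(U))]=\bar w(t).$$

The two displayed expectations add up to $w(t)$. □

The relation does not involve the subspace or its dimension. It therefore holds for sums $\phi(X)+\theta(Y)$ as well.

## 3. A radial inequality.

We now bound the variance of $w(T)$ in terms of $w-\bar w$. This is the only place where log-concavity is used. Heavier tails cost little extra work, so we treat them at the same time.

Say that $g$ is of *class 0* if $g(|z|)$ is log-concave. For $0<\varepsilon<1/m$, say that $g$ is of *class $\varepsilon$* if it is positive, nonincreasing and twice continuously differentiable on $[0,\infty)$, and $g^{-\varepsilon}$ is convex. In every case $Z$ has finite second moments.

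Let $\eta$ be the positive root of

$$(1+\varepsilon)^2\eta^2-4\varepsilon\eta=n(n+4),$$

and put

$$\mu=\tfrac12\big((1-\varepsilon)\eta-n\big),\qquad\tau=\mu+\varepsilon\eta,\qquad s=\frac{\mu(m+2)}{2-\mu}.$$

Direct substitution gives

$$\mu(\mu+m)=\eta(1-\varepsilon\eta),\qquad2\tau=(1+\varepsilon)\eta-n,\qquad\tau^2+m\mu=(1-\varepsilon n)\eta.\tag{3.1}$$

The left side of the equation for $\eta$ exceeds $n(n+4)=m^2-4$ at $m$. Hence $\eta<m$ and $\varepsilon\eta<1$, and (3.1) shows that $0<\mu<1$. The definition of $s$ is equivalent to

$$1+\frac m\mu=N\Big(\frac1m+\frac1s\Big).\tag{3.2}$$

For $\varepsilon=0$ we have $\mu(m+2+\eta)=2\mu(\mu+m)=2\eta$, so that

$$s=\eta=\sqrt{n(n+4)}=\sqrt{m^2-4}\qquad\text{in the log-concave case.}\tag{3.3}$$

**PROPOSITION 3.1.** *If $g$ is of class $\varepsilon$, $0\le\varepsilon<1/m$, then for every bounded continuous $w$ on $[0,\infty)$,*

$$\operatorname{Var}w(T)\le\Big(1+\frac m\mu\Big)E\big[(w(T)-\bar w(T))^2\big].$$

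PROOF. *Reductions.* We may assume that $g$ is smooth and positive also when $\varepsilon=0$. Indeed, convolution with $N(0,\delta^2I)$ preserves spherical symmetry and log-concavity [Prékopa (1973)]. The formula

$$P(T>t)=\omega_nt^ng(t)+P(|Z|>t)$$

shows that the corresponding variables $T$ converge in distribution as $\delta\to0$. Both $w$ and $\bar w$ are bounded and continuous, so the inequality passes to the limit.

Put $v=-g'/g$. Then $v\ge0$ and $v'\ge-\varepsilon v^2$, and $T$ has density $\omega_nt^ngv$. The continuous function $tv(t)$ starts at 0. If $\varepsilon=0$, it tends to infinity. If $\varepsilon>0$, convexity of $g^{-\varepsilon}$ gives

$$tv(t)\ge\varepsilon^{-1}\big(1-(g(t)/g(0))^\varepsilon\big)\longrightarrow\varepsilon^{-1}>\eta.$$

So $tv(t)$ takes the value $\eta$. The assertion is scale invariant, and we may assume that $v(1)=\eta$. Subtracting a constant from $w$, we may also assume that $\bar w(1)=0$.

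Set $H=\bar w/m$ and $c=w-\bar w$. Then $H$ is bounded and continuously differentiable on $(0,\infty)$, with $H(1)=0$, $tH'=c$ and $w=c+mH$. It suffices to prove

$$\int_0^\infty t^ngvJ\,dt\ge0,\tag{3.4}$$

where

$$J=\Big(1+\frac m\mu\Big)c^2-w^2=\frac m\mu\,(c^2-2\mu cH-m\mu H^2).$$

*Comparison with a reference profile.* Let

$$\ell(t)=\eta^{-1}+\varepsilon(t-1)>0,\qquad\kappa=v\ell.$$

Then $\kappa(1)=1$ and $\kappa'\ge\varepsilon v(1-\kappa)$. Thus $(\kappa-1)g^{-\varepsilon}$ is nondecreasing, and

$$\kappa\le1\ \text{ and }\ \kappa'\ge0\quad\text{on }(0,1),\qquad\kappa\ge1\quad\text{on }(1,\infty).\tag{3.5}$$

*Completing a square.* Put

$$\zeta=\frac1{t-1},\qquad K=\frac{m\eta}\mu,\qquad\Psi=Kt^{n+1}gH^2\zeta.$$

The function $\Psi$ tends to 0 at $0$, at $1$ and at $\infty$. At infinity we use $t^ng(t)\to0$, which follows from monotonicity and integrability. Since $t\zeta=1+\zeta$ and $K\ell\zeta=(m/\mu)(\varepsilon\eta+\zeta)$, differentiation gives

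$$\frac{\ell\Psi'}{t^ng}=\frac m\mu(\varepsilon\eta+\zeta)\big(2cH+(n-\zeta)H^2\big)-K\kappa t\zeta H^2.$$

By (3.1),

$$-m\mu-(\varepsilon\eta+\zeta)(n-\zeta)+\eta(1+\zeta)=(\tau+\zeta)^2.$$

Consequently, for $t\ne1$,

$$J-\frac{\ell\Psi'}{t^ng}=\frac m\mu\big(c-(\tau+\zeta)H\big)^2+K(\kappa-1)t\zeta H^2.\tag{3.6}$$

By (3.5), the last term is nonnegative on both sides of 1.

On $(0,1)$, multiply (3.6) by $t^ngv$. Since $\Psi\le0$ and $\kappa'\ge0$ there,

$$t^ngvJ\ge\kappa\Psi'\ge(\kappa\Psi)'.$$

The integral of the right side over $(0,1)$ is 0.

On $(1,\infty)$ we have $t\zeta>1$, and the first identity in (3.1) gives

$$J+KH^2=\frac m\mu\big((c-\mu H)^2+\varepsilon\eta^2H^2\big)\ge0.$$

Adding $(\kappa-1)J$ to (3.6), we obtain

$$\kappa J-\frac{\ell\Psi'}{t^ng}\ge(\kappa-1)(J+KH^2)\ge0.$$

Hence $t^ngvJ\ge\Psi'$, and the integral of $\Psi'$ over $(1,\infty)$ is 0. This proves (3.4). □

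Formula (3.6) is an instance of Picone's device from Sturm–Liouville theory. For $\varepsilon=0$, the constants come from the exponential profile $g\propto e^{-\eta t}$. For that profile $\kappa\equiv1$, and the square vanishes when $H=t^{\mu-1}(t-1)$.

## 4. Reduction to quadratic forms.

The last two sections imply that the harmonics of degrees 0 and 2 together behave like a direct sum of quadratic forms, with kurtosis parameters in $[-1/m,1/s]$. In this section $g$ is of class $\varepsilon$.

**PROPOSITION 4.1.** *Let $\phi$ and $\theta$ be bounded and continuous. There are numbers $\gamma_i\in[-1/m,1/s]$, and symmetric matrices $A_i$ on $\mathcal X$ and $B_i$ on $\mathcal Y$, such that for all real $a$ and $b$,*

$$\operatorname{Var}(a\Phi_0+b\Theta_0)+E(a\Phi_2+b\Theta_2)^2=\frac1N\sum_i\langle aA_i+bB_i,\,aA_i+bB_i\rangle_{\gamma_i}.$$

*The harmonics are evaluated at $(T,U)$, and the sum is finite or countable.*

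PROOF. Let $A(t)$ and $B(t)$ be the matrices of $\Phi_2$ and $\Theta_2$, and put $f=\operatorname{tr}(aA(T)+bB(T))$. By Lemma 2.1, Proposition 3.1 and (3.2),

$$\operatorname{Var}(a\Phi_0+b\Theta_0)\le\frac1N\Big(\frac1m+\frac1s\Big)Ef^2.$$

In particular, the left side vanishes when $f=0$. It therefore defines a nonnegative quadratic form on the space of all such $f$, a subspace of $L_2(T)$ of dimension at most two.

Diagonalize this form in an orthonormal basis, and write its eigenvalues as $N^{-1}(\gamma_i+1/m)$. Then $-1/m\le\gamma_i\le1/s$. Extend the basis to an orthonormal basis $(e_i)$ of $L_2(T)$, with $\gamma_i=-1/m$ for the added elements. Put $A_i=E[A(T)e_i]$ and $B_i=E[B(T)e_i]$. Then

$$\operatorname{Var}(a\Phi_0+b\Theta_0)=\frac1N\sum_i\Big(\gamma_i+\frac1m\Big)\big(\operatorname{tr}(aA_i+bB_i)\big)^2.$$

By (2.1) and Parseval's identity,

$$E(a\Phi_2+b\Theta_2)^2=\frac1N\sum_i\langle aA_i+bB_i,\,aA_i+bB_i\rangle_{-1/m}.$$

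Adding the two formulas gives the result. □

Let $\lambda^*$ be the largest cosine, for the inner product $\langle\cdot,\cdot\rangle_{1/s}$, between a symmetric matrix on $\mathcal X$ and one on $\mathcal Y$. For a number $\Lambda\ge0$ define

$$Q_\gamma(A,B)=\Lambda\langle A,A\rangle_\gamma+\Lambda\langle B,B\rangle_\gamma-2\langle A,B\rangle_\gamma.$$

Thus $Q_{-1/m}$ is nonnegative if and only if $\Lambda\ge\lambda_2^\circ$, and $Q_{1/s}$ is nonnegative if and only if $\Lambda\ge\lambda^*$.

**PROPOSITION 4.2.**

(i) $\lambda\le\max(\lambda^\circ,\lambda^*)$.

(ii) *Suppose that $\lambda_{\rm ev}:=\max(\lambda^*,\sup_{j\ge1}\lambda_{2j}^\circ)<\rho$, and that $\lambda_k^\circ<\rho$ for all odd $k\ge3$. Then $\lambda=\rho$, and all optimal transformations are almost surely affine.*

PROOF. For bounded continuous $\phi$ and $\theta$, Proposition 4.1 and polarization give

$$\Lambda\operatorname{Var}\phi+\Lambda\operatorname{Var}\theta-2\operatorname{Cov}(\phi,\theta)
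=\frac1N\sum_iQ_{\gamma_i}(A_i,B_i)+\sum_{k\ne0,2}E\big[\Lambda\Phi_k^2+\Lambda\Theta_k^2-2\Phi_k\Theta_k\big].$$

Take $\Lambda=\max(\lambda^\circ,\lambda^*)$. The form $Q_\gamma$ is affine in $\gamma$ and nonnegative at both ends of $[-1/m,1/s]$, so the first sum is nonnegative. The second is nonnegative term by term, by conditioning on $T$. Bounded continuous functions are dense in $L_2$, and (i) follows.

The same argument shows that even transformations have correlation at most $\lambda_{\rm ev}$. For (ii), split standardized $\phi$ and $\theta$ into even and odd parts. Parts of opposite parity are orthogonal, so

$$E\phi\theta\le\tfrac12\lambda_{\rm ev}\big(E\phi_{\rm ev}^2+E\theta_{\rm ev}^2\big)+\tfrac12\sum_{k\text{ odd}}\lambda_k^\circ\big(E\Phi_k^2+E\Theta_k^2\big)\le\rho.$$

Equality forces all components except $\Phi_1$ and $\Theta_1$ to vanish. Then, for almost every value $t$ of $T$, both transformations are linear almost everywhere on the balls of radius $t$. These balls are nested and carry all the mass, so the transformations are linear. □

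## 5. The extremal property of ellipsoids.

It remains to compare the two ends of the kurtosis interval. By (3.3), the upper end $1/s$ is slightly farther from 0 than the lower end $-1/m$. On the other hand, negative kurtosis generates correlation more efficiently than positive kurtosis. A difference of one in the dimensions of the blocks is enough to decide the matter.

**THEOREM 5.1.** *Let $Z$ have a log-concave spherical density on $\mathbb R^n$, and let $X$ and $Y$ be as in Section 2.*

(i) *If $p\ne q$, then $\lambda\le\lambda^\circ$.*

(ii) *If $p=q$, then $\lambda^\circ\ge p/(n+2)$ and*

$$\lambda\le\max\Big\{\lambda^\circ,\ \frac p{\sqrt{n(n+4)}}\Big\}.$$

PROOF. We may assume $\lambda^\circ<1$. Fix $\Lambda\in(\lambda^\circ,1)$ and write $r_i=\rho_i^2$, so that $r_i<\Lambda^2<\Lambda$. In canonical orthonormal bases of $\mathcal X$ and $\mathcal Y$,

$$\operatorname{tr}AB=\sum_{i,j\le q}\rho_i\rho_jA_{ij}B_{ij}.$$

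Hence $Q_0$ is positive definite. With $\alpha=(\operatorname{tr}A,\operatorname{tr}B)'$ we have

$$Q_\gamma=Q_0+\gamma\,\alpha'L\alpha,\qquad L=\begin{pmatrix}\Lambda&-1\\-1&\Lambda\end{pmatrix}.$$

The minimum of $Q_0$ for given $\alpha$ is attained at diagonal matrices, and it equals $\alpha'G^{-1}\alpha$, where

$$G=\sum_{i=1}^q\frac1{\Lambda^2-r_i^2}\begin{pmatrix}\Lambda&r_i\\r_i&\Lambda\end{pmatrix}+\begin{pmatrix}(p-q)/\Lambda&0\\0&0\end{pmatrix}.$$

Let $\xi_-\le\xi_+$ be the eigenvalues of $G^{1/2}LG^{1/2}$. Then $Q_\gamma$ is nonnegative if and only if $1+\gamma\xi_\pm\ge0$. Since $Q_{-1/m}$ is nonnegative, $\xi_+\le m$. Moreover,

$$\xi_-+\xi_+=\operatorname{tr}GL=p-q+2\sum_{i=1}^q\frac{\Lambda^2-r_i}{\Lambda^2-r_i^2}\ge p-q.$$

It follows that $\xi_-\ge p-q-m$. So $Q_{1/s}$ is nonnegative whenever

$$p-q\ge m-s.\tag{5.1}$$

By (3.3), $m-s<1$, and (5.1) holds if $p\ne q$. Then $\lambda^*\le\Lambda$. Letting $\Lambda\downarrow\lambda^\circ$ and applying Proposition 4.2 proves (i).

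If $p=q$, both $G$ and $L$ have the eigenvectors $(1,\pm1)'$, and

$$\xi_+=\sum_i\frac{1+\Lambda}{\Lambda+r_i}\ge\frac p\Lambda,\qquad\xi_-=-\sum_i\frac{1-\Lambda}{\Lambda-r_i}\ge-\frac p\Lambda.$$

The first inequality gives $\Lambda\ge p/m$, hence $\lambda^\circ\ge p/m$. The second shows that $Q_{1/s}$ is nonnegative if also $\Lambda\ge p/s$. This proves (ii). □

For $n=2p$ the constant in (ii) is $\frac12\sqrt{p/(p+2)}$. Thus the ball can fail to be extremal only if $p=q$ and $\lambda^\circ$ lies in the interval $[p/m,p/s)$. Even then it misses by a factor of at most $m/s=1+O(n^{-2})$.

The number $\lambda^2$ is also the $L_2$ convergence rate of the two-block Gibbs sampler [Liu, Wong and Kong (1994)]. With blocks of unequal size, therefore, no log-concave elliptic target of a given shape has a slower rate than the uniform one.

**COROLLARY 5.2.** *If $(X,Y)$ has a log-concave elliptic density and $X$ and $Y$ are uncorrelated, then*

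$$\lambda^2\le\frac{pq}{(p+2)(q+2)}.$$

*Equality holds for the uniform distribution on an ellipsoid.*

PROOF. Take $n=p+q$. On the ball, $X/|X|$, $Y/|Y|$ and the pair $(|X|^2,|Y|^2)$ are independent. So $\lambda^\circ$ is the maximal correlation of that pair. The pair has density proportional to $x^{a-1}y^{b-1}$ on the triangle $x,y>0$, $x+y<1$, with $a=p/2$ and $b=q/2$. By Buja (1990, Section 7), its squared maximal correlation is $ab/((a+1)(b+1))$.

For $p=q$ this gives $\lambda^\circ=p/(p+2)$, which is at least $\frac12\sqrt{p/(p+2)}$. Theorem 5.1 therefore yields $\lambda\le\lambda^\circ$ in all cases. □

## 6. One response: The switchover point.

For $q=1$ all the quantities above can be computed. Let $e$ be a unit vector spanning $\mathcal Y$, and put $r=\rho^2=|e_{\mathcal X}|^2$.

We begin with $\lambda^*$. For $B=ee'$ we have $\langle B,B\rangle_\gamma=1+\gamma$ and $\langle A,B\rangle_\gamma=\operatorname{tr}AM$, where $M=e_{\mathcal X}e_{\mathcal X}'+\gamma I_{\mathcal X}$. The maximum of $(\operatorname{tr}AM)^2$ subject to $\langle A,A\rangle_\gamma=1$ is $\operatorname{tr}M^2-\gamma(\operatorname{tr}M)^2/(1+\gamma p)$. Taking $\gamma=1/s$ gives

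$$(\lambda^*)^2=r+(1-r)\,\frac{p-s(s+p-1)r}{(s+p)(s+1)}.\tag{6.1}$$

The space $\mathcal H_k(\mathcal Y)$ is spanned by $P_k(e'u)$, where $P_k$ is the Gegenbauer polynomial of the sphere in $\mathbb R^m$, normalized by $P_k(1)=1$. We use the following standard facts [Müller (1966)].

(a) For unit vectors $e_1,e_2$ and $k\ge1$, the correlation of $P_k(e_1'U)$ and $P_k(e_2'U)$ is $P_k(e_1'e_2)$.

(b) For $|x|\le1$, $P_k(x)=E(x+i\sqrt{1-x^2}\,V)^k$, where $V$ is a coordinate of a uniform point on the sphere in $\mathbb R^{m-1}$. Here $EV^2=1/(m-1)$ and $EV^4=3/(m^2-1)$.

(c) If $\tilde P_k$ denotes the corresponding polynomial for $\mathbb R^{m-2}$, then $|\tilde P_k|\le1$ on $[-1,1]$ and $(m-3)\tilde P_{k+1}'=(k+1)(k+m-3)P_k$.

From (b),

$$P_2(x)=\frac{mx^2-1}{m-1},\qquad P_3(x)=x-\frac{m+2}{m-1}\,x(1-x^2),$$

$$P_2(x)-P_4(x)=\frac{m+4}{m^2-1}\,(1-x^2)\big((m+2)x^2-1\big).$$

**LEMMA 6.1.** *For $m\ge4$ and $0\le x<1$, we have $\sup_{k\ge3}|P_k(x)|<\max(x,1/m)$.*

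PROOF. The formula for $P_3$ gives $P_3(0)=0$ and $|P_3(x)|<x$ for $0<x<1$. For $k\ge4$, (b) gives

$$|P_k(x)|\le D(x):=E\big(V^2+(1-V^2)x^2\big)^2.$$

The function $D$ is increasing and convex on $[0,1]$, with $D(1)=1$ and $D(1/m)=(3m+2)/m^3<1/m$. Hence $D(x)<\max(x,1/m)$ on $[0,1)$. □

Now let $n=p+1$, so that $m=p+3$. The orthogonal projection onto $\mathcal H_k(\mathcal X)$ is the average over the orthogonal group of the three-dimensional complement of $\mathcal X$. For a Haar-distributed element $O$ of that group, $e'Oe$ is uniform on $[2r-1,1]$. By (a),

$$(\lambda_k^\circ)^2=\frac1{2(1-r)}\int_{2r-1}^1P_k(x)\,dx.\tag{6.2}$$

In particular,

$$(\lambda_2^\circ)^2=r+(1-r)\,\frac{p-4(p+3)r}{3(p+2)}.\tag{6.3}$$

The linear and quadratic eigenvalues cross at $r_0=p/(4(p+3))<1/4$. No other degree interferes.

**LEMMA 6.2.** *Let $q=1$, $p\ge2$ and $n=p+1$. Then $\lambda_k^\circ<\max(\rho,\lambda_2^\circ)$ for all $k\ge3$, and $\lambda_k^\circ\to0$.*

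PROOF. The quadratic in (6.3) decreases on $[0,1/4]$ and equals $r_0$ at $r_0$. Thus

$$\max\big(r,(\lambda_2^\circ)^2\big)\ge\max(r,r_0).$$

*Degree 3.* Since $\int_b^1x(1-x^2)\,dx=(1-b^2)^2/4\ge0$, we have $(\lambda_3^\circ)^2\le r$. The inequality is strict unless $r=0$, in which case $\lambda_3^\circ=0<\lambda_2^\circ$.

*Degree 4.* Put $a=(m+2)^{-1/2}$ and $f(x)=(1-x^2)(x^2/a^2-1)$. On $(-1,1)$, the function $f$ is negative only on $(-a,a)$. Hence $\int_b^1f>0$ for $a\le b<1$, while for $-1\le b<a$,

$$\int_b^1f\ \ge\ \int_{-a}^0f+\int_0^1f\ \ge\ -\frac{2a}3+\frac{2p}{15}\ >\ 0.$$

The last step uses $p\sqrt{p+5}>5$. By (6.2), $\lambda_4^\circ<\lambda_2^\circ$.

*Degrees $k\ge5$.* By (c) and (6.2),

$$(1-r)(\lambda_k^\circ)^2\le\frac p{(k+1)(k+p)}\le\frac p{6(p+5)}<\frac34r_0.$$

The first inequality shows that $\lambda_k^\circ\to0$. For $r\le3/4$ we have $(1-r)\max(r,r_0)\ge\frac34r_0$, which settles this range. For $r>3/4$, the integral in (6.2) extends only over $x>1/2$. There $P_k(x)<x$ for $x<1$ by Lemma 6.1, so $(\lambda_k^\circ)^2<r$. □

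**THEOREM 6.3.** *Let a response $Y$ and $p\ge2$ predictors $X$ have a joint log-concave elliptic density, with multiple correlation $\rho$. Then*

$$\lambda^2\le\rho^2+(1-\rho^2)\,\frac{\big(p-4(p+3)\rho^2\big)_+}{3(p+2)},$$

*with equality for the uniform distribution on an ellipsoid. Thus $\lambda=\rho$ for all such densities with multiple correlation $\rho$ if and only if*

$$\rho^2\ge\frac p{4(p+3)}.$$

*If this inequality is strict, all optimal transformations are almost surely affine.*

PROOF. By Lemma 6.2 and (6.3), the stated bound is $(\lambda^\circ)^2$. It holds by Theorem 5.1(i), and $\lambda\ge\rho$ always.

Suppose that $r>r_0$. Since $s=\sqrt{(p+1)(p+5)}>4$, we have $s(s+p-1)>4(p+3)$. So (6.1) gives $\lambda^*<\rho$. By (6.3) and Lemma 6.2, also $\sup_{k\ge2}\lambda_k^\circ<\rho$. Proposition 4.2(ii) applies. □

The theorem allows arbitrary functions of all the predictors, so it covers the additive fits $\sum_j\phi_j(X_j)$ used by ACE. It is sharp for these too. On the ball, take $X_j=Z_j$ and $Y=\rho Z_1+\sqrt{1-\rho^2}\,Z_{p+1}$. Then the optimal quadratic transformation of the predictors,

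$$E[Y^2\mid X]=\rho^2X_1^2+\tfrac13(1-\rho^2)(1-|X|^2),$$

is additive. Some values of the constants follow.

| Number of predictors | 2 | 3 | 5 | 10 | limit |
|---|---|---|---|---|---|
| Largest $\lambda^2$ when $R=0$ | 1/6 | 1/5 | 5/21 | 5/18 | 1/3 |
| Switchover value of $R^2$ | 1/10 | 1/8 | 5/32 | 5/26 | 1/4 |

## 7. One predictor: The disk is not always extremal.

We return to the case which prompted the question, allowing the two variables to be part of a longer elliptic vector. The eigenvalues of the ball are now classical: by fact (a), $\lambda_k^\circ=|P_k(\rho)|$, as in Buja (1990, Lemma 10.4).

**THEOREM 7.1.** *Let $X$ and $Y$ be linear functions of a vector with a log-concave elliptic density on $\mathbb R^n$, $n\ge2$. Let $\rho<1$ be their absolute correlation and put $s=\sqrt{n(n+4)}$. Then*

$$\lambda\le\max\Big\{\rho,\ \frac{1-(n+2)\rho^2}{n+1},\ \frac{1+s\rho^2}{1+s}\Big\}\le\max\Big\{\rho,\frac1{n+1}\Big\}.$$

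*The value $1/(n+1)$ is attained at $\rho=0$ by the uniform distribution. If $\rho\ge1/s$, then $\lambda=\rho$. If $\rho>1/s$, all optimal transformations are almost surely affine.*

PROOF. We have $P_2(\rho)\le\rho^2$. Also, $-P_2(\rho)\ge1/m$ for $\rho\le1/m$, and $|P_2(\rho)|<\rho$ for $\rho>1/m$. Lemma 6.1 therefore gives $\lambda^\circ=\max(\rho,-P_2(\rho))$. For $p=1$, formula (6.1) reduces to

$$\lambda^*=\frac{1+s\rho^2}{1+s}=\rho+\frac{(1-\rho)(1-s\rho)}{1+s}.$$

This is at most $\max(\rho,1/s)$, and it is less than $\rho$ when $\rho>1/s$. Since $n+1<s<m$, all assertions follow from Proposition 4.2 and Lemma 6.1. □

For $n=2$ we obtain $\lambda\le\max(\rho,1/3)$. For $\rho\le2/9$, the middle term is the largest of the three in the theorem. Thus the uniform distribution on the ellipse is extremal for $\rho\le2/9$ and for $\rho\ge1/\sqrt{12}$. In between it can lose.

**PROPOSITION 7.2.** *Let $Z$ have density $e^{-|z|}/(2\pi)$ on $\mathbb R^2$, and let $X=Z_1$ and $Y=\rho Z_1+\sqrt{1-\rho^2}\,Z_2$. If $1/4\le\rho\le0.254$, then $\lambda>\rho=\lambda^\circ$.*

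PROOF. We have $E|Z|=2$ and $E|Z|^2=6$. Integration over the angle gives $E|X|=4/\pi$, $EX^2=3$ and

$$E|XY|=\frac6\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)\ge\frac6\pi\Big(1+\frac{\rho^2}2\Big).$$

Hence

$$\operatorname{corr}(|X|,|Y|)-\rho\ \ge\ \frac{6\pi+3\pi\rho^2-16}{3\pi^2-16}-\rho.$$

The right side decreases on $[0,1/2]$. At $\rho=0.254$ the fraction exceeds $0.25407$, so the difference is positive throughout the stated range. Finally, $\lambda^\circ=\rho$ for $\rho\ge1/4$ by the preceding proof. □

So the condition $p\ne q$ cannot simply be removed from Theorem 5.1(i). The smallest $\rho$ beyond which linear transformations are optimal for all bivariate log-concave elliptic densities lies between $0.254$ and $1/\sqrt{12}=0.2886\ldots$. We do not know its exact value, or whether the exponential profile determines it.

## 8. Heavier tails.

When $|p-q|$ is large, inequality (5.1) holds with much to spare, and the surplus can be spent on the tails. The classes of Section 3 consist of convex measures in the sense of Borell (1975). The class $\varepsilon=1/(n+\nu)$, $\nu>2$, contains the $t$ distribution with $\nu$ degrees of freedom, a member of the Pearson Type VII family.

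**THEOREM 8.1.** *Let $g$ be of class $\varepsilon$, $0<\varepsilon<1/(n+2)$, and let $s$ be the constant of Section 3.*

(i) *If $|p-q|\ge n+2-s$, then $\lambda\le\lambda^\circ$. In particular, the bound of Theorem 6.3 holds for $q=1$, $p\ge2$ and $n=p+1$ whenever $s\ge4$.*

(ii) *For $q=1$, $n=p+1$ and any $s$, we have $\lambda=\rho$ whenever*

$$\rho^2\ge\max\Big\{\frac p{4(p+3)},\ \frac p{s(s+p-1)}\Big\}.$$

PROOF. The proof of Theorem 5.1(i) used only Proposition 4.2 and (5.1). For $q=1$ and $n=p+1$, condition (5.1) reads $s\ge4$. This proves (i).

In (ii), the first term ensures $\lambda^\circ=\rho$, by Lemma 6.2 for $p\ge2$ and by the proof of Theorem 7.1 for $p=1$. The second ensures $\lambda^*\le\rho$, by (6.1). Apply Proposition 4.2(i). □

The constant $s$ is continuous in $\varepsilon$. So for any fixed $n$ and $p\ne q$, the ball remains extremal in some classes with $\varepsilon>0$. For example, one response, ten predictors and $\nu=12$ give $s=4.056\ldots$, which is enough.

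For $\varepsilon=1/(n+\nu)$, the first identity in (3.1) becomes

$$\mu(\mu+m)=\frac{(n+2\mu)(\nu-1-2\mu)(n+\nu)}{(n+\nu-1)^2}.$$

As $n\to\infty$ with $\nu$ fixed, it follows that $m\mu\to\nu-1$ and $s\to(\nu-1)/2$. For any $\nu>9$, therefore, the bound of Theorem 6.3 holds throughout the class once the number of predictors is large enough.

## 9. Conclusions.

The uniform distribution was originally studied because its eigentransforms can be written down. Among log-concave elliptic populations it is also the worst case when the blocks have unequal dimensions, and very nearly so otherwise. For the interpretation of ACE on such populations, the consequences are as follows.

1. With one predictor and zero correlation, the maximal correlation is at most $1/3$. With many predictors the sharp bound increases to $1/\sqrt3$ (Corollary 5.2).

2. For any number of predictors, a squared multiple correlation of at least $1/4$ leaves only linear optimal transformations (Theorems 6.3 and 7.1).

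3. A population gain beyond the bounds of these theorems cannot be attributed to the elliptic artifact. It shows that the joint density is not elliptic or not log-concave.

Two technical points may be of use elsewhere.

1. The radial part of a transformation determines the trace of its second harmonic, by a formula which is the same for every subspace (Lemma 2.1).

2. Under log-concavity, mixing over the radius acts on arbitrary transformations as a change of kurtosis within the interval $[-1/(n+2),\,1/\sqrt{n(n+4)}]$ (Proposition 4.1).
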